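# Word of mouth, durability and the origin of fads: a dichotomy for diffusion consumer theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers who learn about products from one another are often thought to generate fads. We determine when they can, in a well-mixed market with finitely many taste groups. Products wear out at constant rates, and each buyer takes the best of a fresh Poisson sample of reports from users, or goes without. Suppose that reports are proportional to market shares and that there are at least three products. Then the market converges for all tastes if and only if all products have the same mean lifetime, and non-users wait on average at most twice that time before shopping again. When this fails, however slightly, some fixed tastes sustain a stable cycle and others produce lock-in. Given disjoint pairs of products with unequal lifetimes, every smooth replicator equation for the shares within pairs can be reproduced, slowed down and to any accuracy, on the global attractor of a market. For weaker social influence we give an explicit sufficient condition for convergence.

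## 1. Introduction

Products spread because their users are seen using them. Bass (1969) turned this observation into a forecasting equation, and Smallwood and Conlisk (1979) into a theory of markets in which consumers replace broken goods by popular ones. Mercure (2016) derived such dynamics from discrete choice theory. His agents maximise utility, but must hear of a product from a peer before buying it, and return to the market only when their last purchase is used up. He argued that these ingredients bring fads, path dependence and intransitive aggregate preferences, even when social influence is very weak. He left the existence of limit cycles open.

Lock-in is known to arise when agents gain from doing what others do (Arthur, 1989; Brock and Durlauf, 2001). Cycles are known to arise when some agents wish to be distinguished from others (Karni and Schmeidler, 1990; Pesendorfer, 1995). In those theories, popularity enters the payoff. The question here is whether it suffices that popularity governs what agents *know*. Can fixed, private tastes over a fixed list of products keep market shares rising and falling for ever? We reserve the word *fad* for motion of this kind.

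In this article we answer the question for a well-mixed population with arbitrary tastes, in which each purchase is based on a fresh Poisson sample of reports. The answer depends on the timing of replacement. Let $\tau_1,\dots,\tau_n$ be the mean lifetimes of $n\ge3$ products, and $\tau_0$ the mean wait of an agent who bought nothing. When reports are proportional to shares, fads and lock-in are impossible for all tastes exactly when

$$\tau_1=\dots=\tau_n\ \ge\ \tau_0/2. \tag{1}$$

Outside this condition, individual rationality restricts aggregate motion very little. If lifetimes are equal but shorter than $\tau_0/2$, any smooth replicator equation on the whole simplex of shares is the slow motion of some market, to any accuracy. The same holds for the shares within disjoint pairs of products of unequal lifetimes, whatever $\tau_0$ may be.

For example, consider three or more car models whose mean lifetimes range from 10 to 15 years, with $\tau_0\le25$ years. Suppose that a model with share $S$ is heard of in proportion to $S^\gamma$. If $\gamma\le0.96$, the market forgets its history, whatever the tastes of its buyers. If $\gamma=1$, there are tastes for which it cycles indefinitely.

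The closest convergence results that we know concern logit choice. Maldonado et al. (2018) treat identical consumers, and Zhu et al. (2023) treat two classes of heterogeneous consumers by finding an objective that the market optimises. Laslier and Laslier (2017) prove convergence of an urn that reinforces the best of three draws under a single tournament. For arbitrary profiles of rankings, stable lotteries are rest points of best-of-sample choice (Cheng et al., 2020; Cai et al., 2026). We prove global convergence without a logit form or a potential, and identify the lifetimes for which it holds.

The converse result is in the spirit of Debreu (1974), Smale (1976) and Andrade et al. (2021). Those authors choose excess demands, interactions between species or game payoffs. Here the form of the interaction is fixed, and only the tastes and sizes of the groups are chosen.

We first review the existing theory and show why it cannot produce cycles (section 2). We then introduce general tastes, state the dichotomy and prove convergence (section 3). Section 4 constructs fads. Section 5 turns to innovation and taxes, and section 6 concludes. The longer demonstrations are in the appendices.

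## 2. Review of diffusion consumer theory

### 2.1. Choices weighted by popularity

Let $S_i$ be the fraction of the population that uses product $i$. In Mercure (2016), a buyer selects $i$ with probability

$$P_i=\frac{w_iS_i^\gamma}{\sum_jw_jS_j^\gamma}. \tag{2}$$

Here $w_i=e^{U_i/\sigma}$, where $U_i$ is a mean utility and $\sigma$ is the width of a Gumbel distribution. The exponent $\gamma$, his $\alpha/\sigma$, measures social influence. Random sampling of peers gives $\gamma=1$. We assume $0<\gamma\le1$ throughout.

To allow permanent differences in taste, we divide the population into finitely many groups $\theta$, with masses $m_\theta>0$ summing to one. Let $x_{\theta i}$ be the mass of group $\theta$ that holds option $i$, so that $S_i=\sum_\theta x_{\theta i}$. Holders of $i$ choose again at rate $1/\tau_i$. Thus

$$\dot x_{\theta i}=R_\theta P_{\theta i}-q_{\theta i},\qquad q_{\theta i}=\frac{x_{\theta i}}{\tau_i},\qquad R_\theta=\sum_jq_{\theta j}. \tag{3}$$

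We call $R_\theta$ the *turnover* of the group. With one group and rule (2), this is Mercure's shares equation, once his additional factor $1/\tau_i$ in adoptions is absorbed into $w_i$ and adoptions are normalised to balance replacements.

### 2.2. Limits of the share-weighted logit

Suppose that every group follows (2), with its own weights. Define

$$W=\sum_{\theta,i}x_{\theta i}\log\frac{\tau_iw_{\theta i}S_i^\gamma}{x_{\theta i}}.$$

Up to a term independent of $i$, the derivative $\partial W/\partial x_{\theta i}$ equals $\log(R_\theta P_{\theta i}/q_{\theta i})$. Group masses are conserved, so

$$\dot W=\sum_{\theta,i}(R_\theta P_{\theta i}-q_{\theta i})\log\frac{R_\theta P_{\theta i}}{q_{\theta i}}\ge0,$$

with equality only at rest. This is the familiar entropy argument for logit dynamics (Hofbauer and Sandholm, 2007; see also Zhu et al., 2023). It excludes cycles for all lifetimes and any number of groups.

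Rule (2) is special, however. Every buyer always finds something acceptable, and no buyer has a fixed ranking of the products she considers. We now remove both restrictions.

## 3. A theory for learning consumers with arbitrary tastes

### 3.1. Choosing among the products one has heard of

We add an option $0$, going without, which an agent reconsiders at rate $1/\tau_0$. Write $y_i=S_i^\gamma$ for $i\ge1$. When a member of group $\theta$ shops, she receives reports on each product $i$. Their utilities form independent Poisson processes with intensities $y_i\lambda_{\theta i}(u)\,du$, where only reports better than going without are counted. She buys the product with the best report, or takes option $0$ if there is none.

We allow two kinds of group.

- A *selective* group has arbitrary non-negative integrable functions $\lambda_{\theta i}$. For $\gamma=1$, its members meet a Poisson number of random peers, and the impression left by a user of $i$ has an arbitrary density depending on $\theta$ and $i$.
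- A *committed* group has $\lambda_{\theta i}(u)=w_{\theta i}e^{-u/\sigma}/\sigma$ on the whole line, with $w_\theta\ge0$ and $w_\theta\ne0$. Its members always buy, and they follow (2).

Put $\Lambda_{\theta i}(u)=\int_u^\infty\lambda_{\theta i}$. The distribution function of the utility obtained is $F_\theta(u)=e^{-y\cdot\Lambda_\theta(u)}$, and the choice probabilities are

$$P_{\theta i}=y_if_{\theta i},\qquad f_{\theta i}=\int\lambda_{\theta i}(u)F_\theta(u)\,du,\qquad P_{\theta0}=F_\theta(-\infty). \tag{4}$$

Two examples will be used later. Functions $\lambda_{\theta i}$ supported on disjoint intervals describe a fixed strict ranking applied to a random consideration set, as in Manzini and Mariotti (2014). Gumbel tastes cut off at a reservation utility $U_0$ give the *threshold rule*

$$P_i=w_iy_i\,\psi(w\cdot y),\qquad P_0=e^{-w\cdot y},\qquad \psi(s)=\frac{1-e^{-s}}{s}, \tag{5}$$

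where $w_i=e^{(U_i-U_0)/\sigma}$.

Let $A_\theta$ consist of the products with $\int\lambda_{\theta i}>0$, together with $0$ if the group is selective. Members of $\theta$ hold only options in $A_\theta$, and we assume that each product lies in some $A_\theta$. A *market* is such a list of groups, evolving by (3) and (4). Its state space $\mathcal X$ is a product of simplices.

On $\mathcal X$, each $f_{\theta i}$ is continuous, and it is positive for products in $A_\theta$. For a committed group this holds because its own members make $w_\theta\cdot y$ positive. The equations are smooth where all shares are positive, and everywhere if $\gamma=1$. Positive shares stay positive, and then $x_{\theta i}(t)>0$ for all $t>0$ and $i\in A_\theta$.

For a prescribed path $P_\theta(t)$, equation (3) describes a Markov chain. Whatever an agent holds at time $t$, the probability that she chooses exactly once before $t+1$ and picks $j$ is at least $\kappa_0\int_t^{t+1}P_{\theta j}$, where $\kappa_0=e^{-1/\min_i\tau_i}/\max_i\tau_i$. This gives a mixing property:

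**(M)** Under the same path $P_\theta(t)$, the $\ell^1$ distance between two solutions of equal mass never increases, and it shrinks by a factor at most $1-\kappa_0$ in each unit of time.

At fixed shares, the group therefore settles to $x_\theta=m_\theta\pi_\theta$, where

$$\pi_{\theta i}=\frac{\tau_iP_{\theta i}}{\sum_{j\ge0}\tau_jP_{\theta j}}.$$

For a product $i$ we write

$$\pi_{\theta i}=y_i\rho_{\theta i},\qquad\rho_{\theta i}=\frac{\tau_if_{\theta i}}{\sum_{j\ge0}\tau_jP_{\theta j}},\qquad \mathcal R_i=\sum_\theta m_\theta\rho_{\theta i}. \tag{6}$$

When $\gamma=1$, the quantity $\mathcal R_i$ is the reproduction number of product $i$, in the sense of epidemiology.

### 3.2. When can fads exist?

**Theorem 1.** *Let $\gamma=1$ and $n\ge3$, and fix $\tau_0,\dots,\tau_n>0$. The following are equivalent.*

*(a) Condition (1) holds.*

*(b) In every market, every trajectory with positive initial shares converges.*

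*(c) No market has an attracting periodic orbit.*

*(d) No market has more than one asymptotically stable steady state.*

The proof is completed in section 4.3. Its first half follows from a result that also covers weaker social influence. Call a market *redundant* if some non-zero $h\in\mathbb R^n$ satisfies $h\cdot\lambda_\theta=0$ almost everywhere for every $\theta$. This happens, for instance, when two products are identical to everyone.

**Theorem 2.** *Let $n\ge1$ and $0<\gamma\le1$. Suppose that for some $c>0$,*

$$(1-c\tau_i)^2\le1-\gamma\quad(1\le i\le n),\qquad c\tau_0\le2. \tag{7}$$

*Then, in every market, every trajectory with positive initial shares converges to a steady state. The limiting utility distributions $F_\theta$ and turnovers $R_\theta$ are the same for all these trajectories. The limit itself is the same for all of them if $\gamma<1$ or if the market is not redundant.*

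For $\gamma=1$, condition (7) is (1). In general, let $\tau_-$ and $\tau_+$ be the shortest and longest product lifetimes. Taking $c=2/(\tau_-+\tau_+)$ shows that (7) holds whenever

$$\gamma\le\frac{4\tau_-\tau_+}{(\tau_-+\tau_+)^2}\qquad\text{and}\qquad\tau_0\le\tau_-+\tau_+. \tag{8}$$

This gives the figure of $0.96$ in the introduction.

### 3.3. Word of mouth does not amplify disturbances

We measure disturbances by

$$D(a,b)=a\log(a/b)-a+b,\qquad D(0,b)=b.$$

This function is non-negative, vanishes only for $a=b$, and is homogeneous of degree one. The log-sum inequality states that $D(\sum a_i,\sum b_i)\le\sum D(a_i,b_i)$, and likewise for integrals. When all terms are positive, equality requires $a_i/b_i$ to be constant (Cover and Thomas, 2006).

A disturbance in shares acts on a group in two ways: it changes what the members choose, and how often they choose. We bound each in turn, omitting the index $\theta$. Starred quantities are evaluated at a reference state.

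**Lemma 1.** *Suppose that $y_i>0$ whenever $y_i^*>0$. Then*

$$K:=\sum_{i\ge0}P_i^*\log\frac{P_i^*}{P_i}\ \le\ \sum_{i\ge1}f_i^*D(y_i^*,y_i).$$

*If equality holds, then $H(u)=(y-y^*)\cdot\Lambda(u)$ is almost everywhere constant on $\{\lambda_i>0\}$, for each product $i$ with $P_i^*>0$.*

*Proof.* The computation is the usual one for competing risks. Record both the product chosen and its utility $U$, with $U=-\infty$ if nothing is bought. The outcome $(i,u)$ has density $y_i\lambda_i(u)F(u)$. The logarithm of the likelihood ratio of the starred law to the unstarred law is therefore $\log(y_i^*/y_i)+H(u)$. When nothing is bought, it is $H(-\infty)$. By Fubini's theorem,

$$\mathbb E^*\Lambda_j(U)=\int\lambda_j(v)\,\mathbb P^*(U<v)\,dv=f_j^*.$$

The relative entropy of the two laws is thus

$$\sum_{i\ge1}y_i^*f_i^*\log\frac{y_i^*}{y_i}+\sum_{j\ge1}(y_j-y_j^*)f_j^*=\sum_{i\ge1}f_i^*D(y_i^*,y_i).$$

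Integrating out $u$ with the log-sum inequality gives both claims. ∎

**Lemma 2.** *Assume (7). Let $q,q^*\ge0$ satisfy $\sum_i\tau_iq_i=\sum_i\tau_iq_i^*$, with $q_i>0$ whenever $q_i^*>0$. Then the sums $R=\sum_iq_i$ and $R^*=\sum_iq_i^*$ satisfy*

$$D(R^*,R)\le D(q_0^*,q_0)+(1-\gamma)\sum_{i\ge1}D(q_i^*,q_i).$$

*Proof.* Put $\Delta=q-q^*$ and $q^t=q^*+t\Delta$, and omit indices where both vectors vanish. Since $\sum_i\tau_i\Delta_i=0$, the Cauchy–Schwarz inequality gives, for $0<t<1$,

$$\frac{(\sum_i\Delta_i)^2}{\sum_iq_i^t}=\frac{\big(\sum_i(1-c\tau_i)\Delta_i\big)^2}{\sum_iq_i^t}\le\sum_i(1-c\tau_i)^2\frac{\Delta_i^2}{q_i^t}\le\frac{\Delta_0^2}{q_0^t}+(1-\gamma)\sum_{i\ge1}\frac{\Delta_i^2}{q_i^t}. \tag{9}$$

Multiply by $t$ and integrate, using

$$D(a,b)=\int_0^1\frac{t(b-a)^2}{a+t(b-a)}\,dt.\qquad∎$$

### 3.4. An entropy that always decreases

Following Hofbauer and Sigmund (1998), call a steady state $x^*$ *saturated* if no absent product can invade. Precisely, we require $\mathcal R_i^*\le(S_i^*)^{1-\gamma}$ for all $i$, with $0^0=1$. For $\gamma<1$ this forces every share to be positive. Appendix A shows that a saturated steady state exists. Fix one, and define

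$$V(x)=\sum_{\theta,i}D(x^*_{\theta i},x_{\theta i})=\sum_{\theta,i}x^*_{\theta i}\log\frac{x^*_{\theta i}}{x_{\theta i}}.$$

Functions of this form are standard in replicator dynamics and in epidemic models with several groups (Guo et al., 2008). Lemmas 1 and 2 are what make one decrease here.

Wherever $V$ is finite, (3) gives

$$\dot V=\sum q^*_{\theta i}(1-r_{\theta i}),\qquad r_{\theta i}=\frac{R_\theta P_{\theta i}}{q_{\theta i}},$$

summed over the pairs with $x^*_{\theta i}>0$. We have $1-r=-\log r-D(1,r)$. Since $q^*_{\theta i}=R^*_\theta P^*_{\theta i}$, we also have

$$-\log r_{\theta i}=\log\frac{P^*_{\theta i}}{P_{\theta i}}+\log\frac{R^*_\theta}{R_\theta}-\log\frac{q^*_{\theta i}}{q_{\theta i}}.$$

Substitution yields the identity

$$\dot V=\sum_\theta\Big[R^*_\theta K_\theta+D(R^*_\theta,R_\theta)-\sum_{i\ge0}D(q^*_{\theta i},q_{\theta i})\Big]-\sum q^*_{\theta i}D(1,r_{\theta i}). \tag{10}$$

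At a steady state, $R_\theta^*=m_\theta/\sum_j\tau_jP^*_{\theta j}$. Hence $\sum_\theta R^*_\theta f^*_{\theta i}=\mathcal R_i^*/\tau_i$ and $y_i^*\mathcal R_i^*=S_i^*$. We claim that

$$\mathcal R_i^*D(y_i^*,y_i)\le\gamma D(S_i^*,S_i). \tag{11}$$

If $S_i^*>0$, this reduces to $s^\gamma-1\le\gamma(s-1)$ for $s=S_i/S_i^*$. If $S_i^*=0$, then $\gamma=1$ and it reads $\mathcal R_i^*S_i\le S_i$, which holds by saturation.

Applying Lemma 1, then (11), then the log-sum inequality, we obtain

$$\sum_\theta R^*_\theta K_\theta\le\sum_{i\ge1}\frac{\mathcal R_i^*}{\tau_i}D(y_i^*,y_i)\le\gamma\sum_{i\ge1}\frac{D(S_i^*,S_i)}{\tau_i}\le\gamma\sum_\theta\sum_{i\ge1}D(q^*_{\theta i},q_{\theta i}). \tag{12}$$

Lemma 2 applies to each group, because $\sum_i\tau_iq_{\theta i}=m_\theta$. Together with (12), it shows that the first sum in (10) is non-positive. Therefore

$$\dot V\le0.$$

Appendix A examines the case of equality. It shows that every trajectory with positive shares converges to a saturated steady state, and completes the proof of Theorem 2.

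### 3.5. Intransitivity without fads

Aggregate preferences can be cyclic in a market that always converges. Take $\gamma=1$, all $\tau_i=1$, and three equal groups with the rankings $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$. Let $\int\lambda_{\theta i}=2\log2$ for all $\theta$ and $i$.

If only products 1 and 2 are sold, $S=(1/2,0)$ is a steady state. It is saturated, since

$$\mathcal R_2=2\log2\,\Big(\frac13+\frac23\cdot\frac12\Big)<1.$$

The market is not redundant, so product 1 eliminates product 2 from every positive initial state. Likewise 2 eliminates 3, and 3 eliminates 1. Yet when all three are sold, every trajectory with positive shares converges to $S=(1/6,1/6,1/6)$.

## 4. The origin of fads: durability and turnover

### 4.1. Slowly moving markets

Throughout this section $\gamma=1$. Partition the products into *segments* $N_1,\dots,N_k$, and let

$$Z=\Big\{z\in\mathbb R^n_+:\ \sum_{i\in N_a}z_i=1/k\ \text{ for every }a\Big\}.$$

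A *replicator field* on $Z$ has the form $X_i(z)=z_i\mathcal F_i(z)$, where $\mathcal F$ is smooth and $\sum_{i\in N_a}X_i=0$ for every $a$. Every smooth tangent field supported in the relative interior of $Z$ is an example.

We call $X$ *realisable* if, for every integer $r\ge1$ and every $\eta>0$, there are a market with the given lifetimes and a $C^r$ embedding $\iota:Z\to\mathcal X$ such that:

1. the set $\iota(Z)$ is invariant and attracts all of $\mathcal X$ at an exponential rate;
2. the shares at $\iota(z)$ differ from $z$ by less than $\eta$ in the $C^r$ norm;
3. the motion on $\iota(Z)$ is $\dot z=\kappa\widetilde X(z)$, where $\kappa>0$ is a constant and $\|\widetilde X-X\|_{C^r}<\eta$.

**Theorem 3.** *Let $\gamma=1$. Every replicator field on $Z$ is realisable in each of the following cases.*

*(i) Every segment is a single product or a pair of products with different lifetimes, and $\tau_0$ is arbitrary. Groups following rules (2) and (5) then suffice.*

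*(ii) There is one segment, and $\tau_1=\dots=\tau_n<\tau_0/2$.*

We build a majority that would leave any $z\in Z$ unchanged, and let small groups steer it. Realising vector fields on slow manifolds is an established technique (e.g. Dancer and Poláčik, 1999). So is the reduction of nearly neutral competition to a replicator equation (Le et al., 2021). The task here is to find which directions of steering private tastes can supply.

Call a smooth map $\rho:Z\to\mathbb R^n$ *neutral* if its components agree within each segment. Each selective group defines a map $\rho_\theta$ by evaluating (6) at $S=z$. Let $\mathcal C$ be the closed convex cone generated by all these maps and the neutral ones, where closure refers to uniform convergence of every derivative. The limits taken below converge in this sense, since the expressions are jointly smooth in $z$ and the small parameter.

Write $Y_a(z)=\sum_{j\in N_a}z_j/\tau_j$ for the replacement rate of segment $a$, and set

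$$(\mathcal L\rho)_i=\frac{z_i}{\tau_i}\Big(\rho_i-\frac1{Y_a}\sum_{j\in N_a}\frac{z_j\rho_j}{\tau_j}\Big),\qquad i\in N_a.$$

**Lemma 3.** *If $\rho\in\mathcal C$, then $\mathcal L\rho$ is realisable.*

*Proof.* The operator $\mathcal L$ is linear and continuous, and it vanishes on neutral maps. After approximating $\rho$ and rescaling time, we may assume that $\rho=\sum_\ell c_\ell\rho_\ell$ for finitely many selective groups $\ell$, with $c_\ell>0$ and $\sum_\ell c_\ell=1$.

Give group $\ell$ the mass $\varepsilon c_\ell$, and let $\xi_\ell$ be its holdings per head. For each segment, add a committed group of mass $(1-\varepsilon)/k$, with $w_i=1/\tau_i$ in the segment and $w_i=0$ elsewhere. Write the holdings of these groups as $(1-\varepsilon)z_i$, so that $z\in Z$. Then $S=(1-\varepsilon)z+\varepsilon v$, where $v_i=\sum_\ell c_\ell\xi_{\ell i}$. Equation (3) becomes

$$\dot z_i=\frac{Y_a(z)S_i}{\tau_iY_a(S)}-\frac{z_i}{\tau_i}=\varepsilon\,\frac{Y_a(z)v_i-Y_a(v)z_i}{\tau_iY_a(S)},\qquad\dot\xi=Q(S)\xi, \tag{13}$$

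where $Q(S)$ collects the Markov generators of the selective groups.

At $\varepsilon=0$, the variable $\xi$ relaxes to $\pi(z)$, where $v_i=z_i\rho_i(z)$. The coefficient of $\varepsilon$ in (13) then equals $(\mathcal L\rho)_i$. Appendix B shows that, for small $\varepsilon$, an invariant graph $\xi=h(z,\varepsilon)$ over $Z$ lies in $\mathcal X$ and attracts it exponentially, with $h\to\pi$ in $C^r$ as $\varepsilon\to0$. This graph has the three required properties. ∎

If $X_i=z_i\mathcal F_i$ is a replicator field, then $X=\mathcal L\rho$ for $\rho_i=\tau_i\mathcal F_i$. Polynomials approximate smooth functions together with their derivatives. Theorem 3 therefore follows once we show that $\mathcal C$ contains every polynomial map.

### 4.2. Unequal lifetimes allow any dynamics

Let $\mathbf e_j$ denote the $j$th unit vector.

**Lemma 4.** *For any partition and any lifetimes, $\mathcal C$ contains $g(Y_1,\dots,Y_k)\,\mathbf e_j$ for every real polynomial $g$ and every product $j$. Only groups following (5) are needed.*

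*Proof.* Put $\phi(s)=s/(e^s-1)$. For a group following (5), formula (6) reads

$$\rho_i=\frac{\tau_iw_i}{\sum_l\tau_lw_lz_l+\tau_0\phi(w\cdot z)}. \tag{14}$$

Take $\mu\in(0,\infty)^k$, and set $w_i=(\mu_a\pm\eta\delta_{ij})/\tau_i$ for $i\in N_a$. The part of (14) with numerator $\mu_a$ is neutral. Subtract it, divide by $\eta$, and let $\eta\downarrow0$. This shows that $\pm G_\mu\mathbf e_j\in\mathcal C$, where

$$G_\mu=\frac1{k^{-1}\sum_a\mu_a+\tau_0\phi(\mu\cdot Y)}.$$

It remains to show that the closed linear span $\mathcal G$ of these functions contains all polynomials in $Y$.

Fix $\mu$. Since $G_{s\mu}\in\mathcal G$ for $s>0$, each Taylor coefficient of $s\mapsto G_{s\mu}$ at $0$ lies in $\mathcal G$. The coefficient of $s^p$ is a homogeneous polynomial of degree $p$ in $\mu\cdot Y$ and the constant $k^{-1}\sum_a\mu_a$. Setting that constant to zero and expanding $1/\phi$, we find that $(\mu\cdot Y)^p$ appears with coefficient $1/(\tau_0(p+1)!)\ne0$.

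By induction on $p$, every power $(\mu\cdot Y)^p$ lies in $\mathcal G$. As $\mu$ ranges over an open set, these powers span the homogeneous polynomials of degree $p$. ∎

In case (i) of Theorem 3, each $z_i$ is an affine function on $Z$ of the replacement rate of its segment. This is where the difference in lifetimes is used: with equal lifetimes, $Y_a$ would be constant. Lemma 4 thus supplies every polynomial map, which proves (i). Case (ii) is proved in Appendix C.

Hyperbolic attractors survive small $C^1$ perturbations, and the directions transverse to $\iota(Z)$ contract. Theorem 3 therefore gives markets with arbitrarily many stable steady states when $\dim Z\ge1$, and with stable cycles when $\dim Z\ge2$. When $\dim Z\ge3$ it gives chaotic attractors, such as a suspension of that of Plykin (1974). Six products suffice for chaos in case (i), and four in case (ii).

We may place these attractors where all shares are positive. They then persist under small changes in the masses, positive weights, lifetimes and $\gamma$, so they do not depend on the exact neutrality used to build them.

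### 4.3. One exceptional lifetime is enough for a cycle

Suppose now that $n\ge3$ and that $\tau_1,\tau_2,\tau_3$ are not all equal. Take $\{1,2,3\}$ as one segment, and let every other product form its own segment. Write $q_i=z_i/\tau_i$ and $Y=q_1+q_2+q_3$, and read indices modulo 3.

Consider a group that ranks these three products strictly, notices no others, and has $\int\lambda_i=s/\tau_i$. By (4),

$$\tau_if_i=s\,\psi(sq_i)\exp\Big(-s\sum_{j\succ i}q_j\Big)=s-\frac{s^2Y}2+\frac{s^2}2\Big(\sum_{j\prec i}q_j-\sum_{j\succ i}q_j\Big)+O(s^3).$$

The first two terms contribute a neutral map, and the denominator in (6) tends to $\tau_0$ as $s\downarrow0$. The bracket therefore defines an element of $\mathcal C$. Summing over the three rankings of section 3.5 gives the map $\rho_i=q_{i+1}-q_{i-1}$.

By Lemma 4 we may add $\delta\tau_i\chi(Y)$ to this map, for any polynomial $\chi$. By Lemma 3, the following field is then realisable:

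$$\dot z_i=q_i(q_{i+1}-q_{i-1})+\delta\,\chi(Y)\Big(z_i-\frac{q_i}{kY}\Big). \tag{15}$$

Let $T=\tau_1+\tau_2+\tau_3$ and $E=\sum_{i\le3}\tau_i\log z_i$. The function $E$ is strictly concave and tends to $-\infty$ at the boundary of $Z$. Its maximum lies at $q_1=q_2=q_3$, where $Y$ takes the value $Y_0=3/(kT)$. Along (15), $\dot E=\delta T\chi(Y)(Y-Y_0)/Y$. In imitation of the van der Pol oscillator, we choose $\chi=Y(Y-Y_0)\big((Y-Y_0)^2-b\big)/T$, so that

$$\dot E=\delta\big[(Y-Y_0)^4-b\,(Y-Y_0)^2\big].$$

For $\delta=0$, the maximum of $E$ is the only interior rest point, and every lower level curve $E=h$ is a periodic orbit. Let $I_p(h)$ be the integral of $(Y-Y_0)^p$ over one period. Since the lifetimes differ, $Y$ is a non-constant affine function on $Z$, so $I_2$ and $I_4$ are positive. Their ratio $I_4/I_2$ is smooth and tends to zero as $h$ rises to the maximum. Its derivative is therefore negative at some level $h_0$. Set $b=I_4(h_0)/I_2(h_0)$.

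Near that orbit, the return map of (15) is

$$h\mapsto h+\delta\,\big(I_4(h)-bI_2(h)\big)+O(\delta^2),$$

with the error bounded in $C^1$. The coefficient of $\delta$ vanishes at $h_0$ and has negative derivative there. By the implicit function theorem, for small $\delta>0$ the map has a fixed point with multiplier in $(0,1)$. Thus (15) has a hyperbolic attracting cycle, and so does some market.

*Proof of Theorem 1.* Theorem 2 gives (a)⇒(b). The basin of an attracting periodic orbit contains states with positive shares, so (b)⇒(c).

Under (a), an asymptotically stable steady state attracts states with positive shares, and is therefore saturated. The saturated steady states form a convex set (Appendix A). If there were two, neither would be isolated, so neither could be asymptotically stable. Hence (a)⇒(d).

Suppose that (a) fails. If two product lifetimes differ, the construction above contradicts (c), and Theorem 3(i) with one pair contradicts (d). Otherwise $\tau_1=\dots=\tau_n<\tau_0/2$, and Theorem 3(ii) contradicts both. ∎

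## 5. New products and tax policy

Suppose that (7) holds, and that $\gamma<1$ or the market is not redundant. The long-run state is then determined by tastes, lifetimes and the final list of products. If finitely many innovations are launched, each with a positive share, their order and launch sizes make no lasting difference. Neither does a temporary tax that leaves the sets $A_\theta$ unchanged.

A permanent tax can also be optimised. Let it range over a compact set on which these assumptions hold and the sets $A_\theta$ are fixed. Suppose that tastes depend on it continuously, in $L^1$ for selective groups and through the weights for committed groups. A limit of saturated steady states is saturated, so the unique such state depends continuously on the tax. Every continuous objective of the tax and the long-run state therefore attains its maximum.

When $\gamma=1$, $n\ge3$ and (1) fails, these conclusions are no longer guaranteed. Some markets have several stable states, so a single displacement of holdings can have a permanent effect. Others cycle under a constant policy.

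## 6. Conclusions

We have characterised when fixed private tastes and learning from peers can sustain fads, for reports proportional to shares. The result has three implications.

First, heterogeneous knowledge does not by itself produce lasting fads or lock-in. With a common replacement rate, every market converges and the long-run distribution of utility is independent of history. This holds even when aggregate preferences are intransitive.

Second, the source of instability is turnover. When options last for different times, what people buy affects how often they buy. Identity (10) separates this effect from that of information, and condition (7) ensures that it is absorbed.

Third, the existence of micro-foundations does little to restrict a diffusion equation in the two settings of Theorem 3. Every replicator equation there has approximate foundations in utility maximisation, so predictions must rest on evidence about tastes.

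The limits of these results should be noted. The constructed fads are slow compared with product lifetimes, and we make no claim about how common the required tastes are. For $\gamma<1$, condition (7) is shown only to be sufficient. All groups sample the same population, and, as in (2), agents carry no knowledge from one purchase to the next. Segregated networks and personal memory are not covered.

## Appendix A: Demonstrating convergence

**Existence of a saturated steady state.** For $\eta>0$, evaluate (6) at $y_i=(S_i+\eta)^\gamma$. The map $x\mapsto(m_\theta\pi_\theta)_\theta$ is continuous from $\mathcal X$ to itself, so it has a fixed point by Brouwer's theorem. At that point $S_i=y_i\mathcal R_i$, whence $\mathcal R_i\le(S_i+\eta)^{1-\gamma}$. Any limit of these fixed points as $\eta\to0$ is a saturated steady state.

**The limit set.** Fix any saturated $x^*$, and a trajectory with positive initial shares. Its limit set $\Omega$ is invariant and lies in the compact set $\{V\le V(x(1))\}$. Near this set, $V$ and the equations are smooth. Since $V$ is constant on $\Omega$, we have $\dot V=0$ there. On $\Omega$, therefore, Lemmas 1 and 2 and inequality (11) hold with equality, and $r_{\theta i}=1$ whenever $x^*_{\theta i}>0$.

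Trajectories in $\Omega$ exist for all real times. If $S$ is constant along one of them, applying (M) from arbitrarily early times shows that it is the steady state $x_\theta=m_\theta\pi_\theta$.

**The case $\gamma<1$.** Inequality (11) is strict unless $S_i=S_i^*$. Thus $S=S^*$ on $\Omega$, and $\Omega=\{x^*\}$.

**The case $\gamma=1$.** All products have the same lifetime $\tau$, and $c=1/\tau$. Fix $x\in\Omega$. We show that every group satisfies

$$R_\theta=R^*_\theta\qquad\text{and}\qquad H:=(S-S^*)\cdot\Lambda_\theta\equiv0. \tag{16}$$

For a committed group, $R_\theta=m_\theta/\tau$ always. The function $H$ is a multiple of $e^{-u/\sigma}$, and it is constant by Lemma 1, so it vanishes.

For a selective group, use the notation of Lemma 2 and suppose that $\Delta_0\ne0$. Then $\Delta_i\ne0$ for some product $i$, so $\sum_iq_i^t>q_0^t$ for $0<t<1$. The left side of (9) equals $(1-c\tau_0)^2\Delta_0^2/\sum_iq_i^t$, which is strictly smaller than $\Delta_0^2/q_0^t$. This contradicts equality in Lemma 2. Hence $q_{\theta0}=q^*_{\theta0}$ and $R_\theta=R^*_\theta$.

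Since $x^*_{\theta0}>0$, we have $r_{\theta0}=1$, and so $P_{\theta0}=P^*_{\theta0}$. This says that $H(-\infty)=0$. Also $H(+\infty)=0$, and $H$ is absolutely continuous.

On the set where $S^*\cdot\lambda_\theta>0$, Lemma 1 shows that $H$ takes finitely many values outside a null set. The derivative of an absolutely continuous function vanishes almost everywhere on each level set, so $H'=0$ almost everywhere there. Elsewhere, $H'=-S\cdot\lambda_\theta\le0$ almost everywhere. Thus $H$ is monotone with both end values zero, which proves (16).

By (16), $F_\theta=F^*_\theta$, and hence $f_{\theta i}=f^*_{\theta i}$. Summing (3) over groups gives, on $\Omega$,

$$\dot S_i=(\mathcal R_i^*-1)S_i/\tau=0.$$

Indeed, $\mathcal R_i^*=1$ if $S_i^*>0$, and equality in (11) gives $\mathcal R_i^*S_i=S_i$ otherwise. Every $\bar x\in\Omega$ is therefore a steady state. By (16) it has the same reproduction numbers as $x^*$, so it is saturated.

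Now centre $V$ at $\bar x$ instead of $x^*$. This function is non-increasing along the trajectory and tends to zero along a subsequence. Hence $x(t)\to\bar x$.

Equation (16) shows that the limiting $F_\theta$ and $R_\theta$ do not depend on the trajectory. In a non-redundant market it gives $\bar S=S^*$, and so $\bar x=x^*$. This proves Theorem 2.

**Convexity.** Since $x^*$ was arbitrary, all saturated steady states for $\gamma=1$ share the values of $R_\theta$ and $S\cdot\Lambda_\theta$. These quantities are linear in $x$. Once they are fixed, the steady-state equations are affine in $x$ and the reproduction numbers are fixed. The saturated steady states therefore form a convex set. ∎

## Appendix B: Constructing the slow manifold

We use the following theorem (Fenichel, 1979; Jones, 1995, Theorems 1 and 2).

> Consider a smooth system $\dot z=\varepsilon a(z,\xi,\varepsilon)$, $\dot\xi=b(z,\xi,\varepsilon)$, and a compact convex domain $B$ with smooth boundary. Suppose that $b(z,\pi(z),0)=0$ for a smooth map $\pi$ defined near $B$, and that all eigenvalues of $\partial_\xi b$ at these points have negative real part. Then, for every finite $r$, there is a map $h(z,\varepsilon)$ defined for $z\in B$ and small $\varepsilon\ge0$, jointly $C^{r+1}$, with $h(z,0)=\pi(z)$, whose graph is locally invariant.

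We work in the affine hull of the state space. System (13) and the map $\pi$ extend smoothly to $z$ in a neighbourhood of $Z$. By (M), the eigenvalue condition holds on $Z$, and hence on a slightly larger domain $B$. We obtain $h$, with $h\to\pi$ in $C^r$. It remains to show that its graph over $Z$ attracts $\mathcal X$, lies in $\mathcal X$, and is invariant.

**Attraction.** Along a trajectory in $\mathcal X$, put $\zeta=\xi-h(z,\varepsilon)$. Local invariance means that $b(z,h,\varepsilon)=\varepsilon\,\partial_zh\;a(z,h,\varepsilon)$. Therefore

$$\dot\zeta=b(z,\xi,\varepsilon)-b(z,h,\varepsilon)-\varepsilon\,\partial_zh\,\big[a(z,\xi,\varepsilon)-a(z,h,\varepsilon)\big]=Q(z)\zeta+O(\varepsilon|\zeta|),$$

uniformly on $\mathcal X$. Each block $\zeta_\ell$ sums to zero. By (M) and Gronwall's inequality, for small $\varepsilon$ there are constants $C,\beta>0$ such that

$$|\zeta(t)|\le Ce^{-\beta t}|\zeta(0)|. \tag{17}$$

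**Invariance.** Let $\varphi_t$ be the flow. The compact sets $\varphi_t(\mathcal X)$ decrease with $t$, and their intersection $\mathcal A$ is invariant. By (17), $\mathcal A$ lies in the graph of $h$ over $Z$.

Conversely, for fixed $t$, map $z_0\in Z$ to the $z$-coordinate of $\varphi_t(z_0,\pi(z_0))$. If $z_{0i}=0$, nobody holds product $i$ initially, and nobody ever does. The map thus sends every face of the polytope $Z$ into itself. Its linear homotopy to the identity preserves the boundary, so it has degree one and is onto.

Each $z\in Z$ is therefore the first coordinate of a point of $\varphi_t(\mathcal X)$, for every $t$. By (17) these points tend to $(z,h(z,\varepsilon))$, which must belong to $\mathcal A$. The graph over $Z$ is exactly $\mathcal A$. ∎

## Appendix C: Deriving arbitrary dynamics from long waiting times

We prove Theorem 3(ii). Choose units so that $\tau_1=\dots=\tau_n=1$ and $\tau_0>2$. The set $Z$ is the unit simplex. Associate to $\rho$ the differential form $\sum_i\rho_i\,dz_i$ on $Z$. The form vanishes exactly when $\rho$ is neutral, so we may regard $\mathcal C$ as a closed cone of forms.

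**Step 1: all gradients.** Write $y=w\cdot z$. As the positive weights vary, $y$ ranges over all affine functions that are positive on $Z$. By (14), $\mathcal C$ contains $d\Phi(y)$, where

$$\Phi'(y)=\frac1{y+\tau_0\phi(y)}.$$

Since $\phi(0)=1$ and $\phi'(0)=-1/2$,

$$\Phi''(0)=\frac{\tau_0/2-1}{\tau_0^2}>0.$$

The positive function $\Phi'$ thus rises at first, while it and all its derivatives tend to zero at infinity. Hence $\Phi''$ takes both signs on $(0,\infty)$. A function that takes both signs and tends to zero is not monotone. By induction, $\Phi^{(p)}$ takes both signs for every $p\ge2$.

We now show by induction on $p\ge1$ that $dg\in\mathcal C$ for every polynomial $g$ of degree at most $p$. Let $L$ be any affine function, and let $y_0>0$. For small $s>0$, the form $d\Phi(y_0+sL)$ lies in $\mathcal C$. By the induction hypothesis we may subtract its Taylor terms of order below $p$. Dividing by $s^p$ and letting $s\downarrow0$ gives

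$$\Phi^{(p)}(y_0)\,d(L^p)\in\mathcal C.$$

Both signs are available: replace $L$ by $-L$ if $p=1$, and vary $y_0$ if $p\ge2$. The powers $L^p$ span the polynomials of degree at most $p$, which completes the induction. By closure, $\mathcal C$ contains the differential of every smooth function.

**Step 2: the remaining forms.** Consider a group with $\lambda_i=w_i\mathbf 1_{[1,2]}+\eta v_i\mathbf 1_{[0,1]}$, where $v\ge0$. It has a second tier of reports, which matter only when the first tier is empty. Put $t=v\cdot z$. By (4) and (6), its form is

$$\omega_\eta=\frac{\psi(y)\,dy+\eta e^{-y}\psi(\eta t)\,dt}{1+(\tau_0-1)e^{-y-\eta t}}.$$

Here $\omega_0=d\Phi(y)$, so $-\omega_0\in\mathcal C$ by Step 1. Hence $\mathcal C$ contains the derivative at $\eta=0$. With $M=1+(\tau_0-1)e^{-y}$, this derivative is

$$\frac{e^{-y}}M\,dt+t\,dJ(y),\qquad\text{where}\quad J'(y)=\frac{(\tau_0-1)e^{-y}\psi(y)}{M^2}.$$

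Subtracting the differential $d(tJ)$ leaves $\Psi(y)\,dt\in\mathcal C$, where $\Psi=e^{-y}/M-J$. The choices $t=z_j$ and $t=1-z_j$ are both allowed, so

$$\pm\Psi(y_0+sL)\,dz_j\in\mathcal C$$

for all affine $L$, all $y_0>0$ and small $s$. Finally,

$$\Psi'(y)=-\frac{e^{-y}\big(1+(\tau_0-1)\psi(y)\big)}{M^2}$$

is non-zero and tends to zero at infinity, so $\Psi$ is not a polynomial. For each $p$ we can therefore choose $y_0$ with $\Psi^{(p)}(y_0)\ne0$. Taking the Taylor coefficient of $s^p$ gives $\pm L^p\,dz_j\in\mathcal C$. These forms span all polynomial forms, so $\mathcal C$ contains every polynomial map. ∎
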